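# The Price of Convexity in Nonparametric Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a nonlinear function that depends on $s$ out of $d$ variables, and determine what convex regularization can achieve with a penalty built from $N$ Hilbert norms. The norms may be infinite dimensional and may depend on the inputs in any way. For every target with a $k$-way interaction, every such penalty has in-sample risk at least $\min\{1,d^k/(nN)\}$, up to logarithms. The bound is attained for polynomial targets, and it holds even for targets that marginal screening learns from $O(\log d)$ samples. Over sparse Sobolev classes of smoothness $\alpha$, the best risk of a sum of $N\le d^{s/2}$ norms is $\min\{1,(d^s/nN)^{2\alpha/(2\alpha+s)}\}$, up to logarithms. Finally, we show that the partial derivative penalty of Rosasco, Villa, Mosci, Santoro and Verri selects exactly the variables of a sparse polynomial of degree $p$ from about $d^{p-1}$ samples, with a risk that no penalty of its size can improve by more than logarithms. No complexity assumption is used.

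## 1 Introduction

A regression function of thousands of variables can be learned from a moderate sample if it ignores all but a few of them. For linear functions, this structure is exploited by a convex penalty with $d$ terms, the $\ell^1$ norm, and the sample size need only grow like $\log d$. A sum of $d$ Hilbert norms does the same for additive models [2]. When $k$ variables may interact, one can assign a norm to each of the roughly $d^k$ possible interactions [3, 4], but the penalty is then as large as an exhaustive search.

Rosasco et al. [1] proposed to avoid this growth by penalizing partial derivatives. Their estimator, DENOVAS, minimizes

$$\|y-f\|_n^2+\tau\Big(2\sum_{a=1}^d\|\partial_af\|_n+\nu\|f\|_{\mathcal H}^2\Big)\tag{1}$$

over a reproducing kernel Hilbert space $\mathcal H$, where $\|\cdot\|_n$ is the empirical $L^2$ norm. It uses only $d+1$ norms and allows arbitrary interactions. They left three questions open [1, Sections 5.2, 5.3 and 7]. Does it discard the irrelevant variables? Does its sample complexity depend mildly on $d$, as for the lasso? Would another scheme do better?

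We study the last two questions for all penalties of a given size at once. The answer is that the number of norms and the number of samples trade against each other through their product, which has to reach $d^k$. In particular, there is no compact nonparametric analogue of the lasso. For polynomial kernels and independent uniform inputs, we also answer the first question and show that (1) lies on the optimal tradeoff curve.

Section 2 reviews earlier work. Section 3 defines the size of a penalty and summarizes the results. Section 4 gives the rates, Section 5 treats the derivative penalty, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Problem Setting and Previous Work

We observe $n$ pairs $(x_i,y_i)$ with regression function

$$f_I(x)=g(x^{I_1},\dots,x^{I_s}),$$

where $I$ is an unknown tuple of distinct indices in $\{1,\dots,d\}$. The *interaction order* of $g$ is the largest number of variables in a nonzero term of its ANOVA decomposition. It is $1$ for additive functions and $s$ for generic ones.

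We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\langle u,v\rangle_n=u\cdot v/n$. Inside $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, a function stands for its values at the inputs. For a function, $\|f\|$ is the population $L^2$ norm. The *risk* of $\hat f$ is $\mathbb E\|\hat f-f_I\|_n^2$, the quantity controlled by the usual oracle inequalities for the lasso.

**Unrestricted and adaptive estimators.** For fixed $s$, a search over subsets selects the variables from $O(\log d)$ samples [5]. The minimax rate at smoothness $\alpha$ is $n^{-2\alpha/(2\alpha+s)}+(\log d)/n$ [6]. Targets with hierarchical structure can also be learned efficiently by nonconvex procedures, such as neural networks [7] and iteratively reweighted kernel machines [8].

**Linear estimators.** Kernel ridge regression needs about $d^k$ samples, by a dimension argument [7, 9]. That argument uses the fact that the estimator lies in a low dimensional space chosen before the outputs are seen. It gives no information on the in-sample risk of a nonlinear estimator.

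### 2.1 Lower bounds for convex methods

Chandrasekaran and Jordan [10] studied the tradeoff between risk and the complexity of a convex relaxation, through upper bounds for particular relaxations. Oymak et al. [11] and Mu et al. [12] proved lower bounds for combinations of given norms. The bound in [12] for sums of nuclear norms resembles our $d^{k-1}$. Celentano and Montanari [13] found a gap between convex penalties and Bayes estimators in linear regression with $n$ proportional to $d$.

Our notion of size comes from the theory of extended formulations [14]. The closest result in technique is Fawzi's bound [15] for polytopes that approximate the density matrices in Gaussian width. From it we take the plan of normalizing the slacks, setting aside the large ones, and bounding a maximum of Gaussian variables. The perturbation in Lemma 2 is a first order form of pseudocalibration, which was applied to linear programs in [16].

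Recent work gives exponential lower bounds for semidefinite formulations of combinatorial problems [17, 18]. The bound of [18] has the form $e^{ct}$ for $t$-wise uniform families. Our families have only about $d^k$ members, so $t$ is bounded when $n$ is a power of $d$. What we need is the exact polynomial exponent, with norms of unlimited dimension. To our knowledge no such bound was known for sparse regression.

## 3 Sparsity with Penalties of Limited Size

### 3.1 The Size of a Penalty

A penalty is a convex function $\Omega$ on a vector space of functions. Both the penalty and the space may depend on $x_1,\dots,x_n$, but not on the outputs or on $I$.

**Definition 1.** An *$N$-norm penalty* has the form

$$\Omega(f)=\min\Big\{\|V_0z\|^2+\sum_{j=1}^N\|V_jz\| \;:\; \pi z=f\Big\},$$

where $z$ ranges over a vector space, $\pi$ is linear, and the $V_j$ are linear maps into Hilbert spaces. Its *Tikhonov estimator* minimizes $\|y-f\|_n^2+\Omega(f)$. The minima are assumed to be attained.

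This class contains (1), with $N=d$. It also contains the group lasso with disjoint, overlapping or latent groups, multiple kernel learning, the penalties of [3, 4], and the operator penalties of [19]. Our first lower bound covers a larger class.

**Definition 2.** A convex set has *size $(N,r)$* if it is an affine image of a set

$$\{z\in Z: b_j(z)\in\mathcal K_j \text{ for all } j\}.$$

Here $Z$ is an affine space of any dimension, the $b_j$ are affine, and the cones $\mathcal K_j$ have total cost at most $N$. Each cone is of one of two kinds:

- a norm cone $\{(\beta,w):\|w\|\le\beta\}$ over any Hilbert space, at cost $1$;
- the cone of positive semidefinite matrices of order $r_j\le r$, at cost $r_j$.

A penalty has size $(N,r)$ if its epigraph does. We take $r=1$ when there are no matrix cones.

Linear equations are free, and a linear inequality costs $1$. An $N$-norm penalty has size $(N+1,1)$, because $\|w\|^2\le t$ is equivalent to $\|(2w,t-1)\|\le t+1$.

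A *regularized estimator* minimizes $\|y-f\|_n$ over $\{\Omega\le T\}$, where $T$ is any measurable real function of the data and of the true $I$. Taking $T=\Omega(\hat f)$ covers penalized least squares with any rule for the regularization parameter, including cross-validation and oracle tuning.

### 3.2 Main Results

In this summary we ignore logarithmic factors.

1. **A lower bound for every target.** If $g$ has interaction order $k$, every penalty of size $(N,1)$ has risk at least $\min\{1,d^k/(nN)\}$. For polynomial $g$ this is attained at every $N\le d^k$ (Theorems 1 and 2).

2. **The nonparametric rate.** Over Sobolev classes, for $N\le d^{s/2}$, the best $N$-norm penalty has the classical $s$-dimensional rate with $n$ replaced by $nN/d^s$ (Theorem 3).

3. **The derivative penalty.** With the polynomial kernel of degree $p$, DENOVAS selects the variables exactly and has risk $d^{p-1}/n$. This is optimal among penalties of size $O(d)$ when the target has a $p$-way interaction (Theorem 4).

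## 4 Learning Rates and Size

### 4.1 Basic Assumptions

**[A1]** The inputs are independent and uniform on $[-1,1]^d$.

**[A2]** The outputs are $y_i=f_I(x_i)+\sigma\xi_i$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector independent of the inputs.

Under [A1], the lower bounds cannot be attributed to correlated inputs. The constants $c,C,n_0$ may depend on $s$, on $\sigma$, and on $g$, $\alpha$ or $p$ where these appear. They never depend on $n$, $d$, $N$, $r$ or the penalty.

### 4.2 A bound for every target

**Theorem 1.** *Let $g$ be bounded, with interaction order $k\ge1$, and let $n,d\ge n_0$. For every penalty of size $(N,r)$, every regularized estimator satisfies*

$$\operatorname{avg}_I\ \mathbb E\|\hat f-f_I\|_n^2\ \ge\ \frac{c}{\log(2N)}\,\min\Big\{\frac{d^k}{nN},\ \frac1{r\log^4d}\Big\}.$$

**Theorem 2.** *Let $g$ be a polynomial with interaction order $k\ge1$, and let $d\ge2$ and $1\le N\le d^k$. There is an $N$-norm penalty whose Tikhonov estimator satisfies*

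$$\max_I\ \mathbb E\|\hat f-f_I\|_n^2\le C\min\Big\{1,\frac{d^k\log(nd)}{nN}\Big\}.$$

For $r=1$, the risk therefore stays above $c/\log^5d$ until $nN$ reaches $d^k$, even if the penalty is designed with knowledge of $g$. For $n\ge d^k$, the bound $d^k/(nN)$ holds up to logarithms for all semidefinite penalties, since we may take $r\le N$.

The idea of the proof is as follows. A sublevel set of a good penalty contains approximations of many targets $f_I$. We move their average in a direction correlated with the noise. With few constraints, a fairly long move stays inside the set, and this forces the estimator to fit the noise.

**Remark 1 (The hard targets can be easy).** Let $g(t)=t_1+\dots+t_s+t_1\cdots t_s$ with $s\ge2$. The statistic $\langle y,x^a\rangle_n$ has mean $1/3$ for $a\in I$ and mean $0$ otherwise. By a subgaussian tail bound, its $s$ largest values identify the relevant variables with probability at least $1-2de^{-cn}$. Least squares on their multilinear monomials then has risk $O(1/n)$ once $n\ge C\log d$, in time $O(nd)$. On this same target, a penalty with $O(d)$ norms needs order $d^{s-1}$ samples to reach risk $o(\log^{-5}d)$. The main effects, which guide a greedy method, do not help a convex penalty.

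### 4.3 The nonparametric rate

Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi j(t+1)/2)$ for $j\ge1$. Write $e_\omega$, $\omega\in\mathbb N_0^s$, for their tensor products, and define the Sobolev ball

$$\mathcal S^\alpha=\Big\{g=\sum_\omega g_\omega e_\omega:\ \sum_\omega(1+|\omega|_\infty)^{2\alpha}g_\omega^2\le1\Big\}.$$

Let $\mathcal R(n,d,N)$ be the infimum, over all $N$-norm penalties, of the worst risk of the Tikhonov estimator over $g\in\mathcal S^\alpha$ and $I$.

**Theorem 3.** *Let $\alpha>0$ and $n,d\ge n_0$, and put*

$$\varrho=\min\Big\{1,\Big(\frac{d^s}{nN}\Big)^{2\alpha/(2\alpha+s)}\Big\}.$$

*For $1\le N\le d^{s/2}$,*

$$\frac{c\,\varrho}{\log^{10}(nd)}\ \le\ \mathcal R(n,d,N)\ \le\ C\varrho\,\log(nd).$$

*The same holds for every $N\le d^s$ provided that $n\varrho\ge CN\log^5(nd)$.*

This does not follow from Theorem 1. The hardest functions in $\mathcal S^\alpha$ have amplitude far below $\sigma$, and for such signals the perturbation argument loses a polynomial factor. Proposition 2 in Appendix B uses a different argument. It represents the estimator by a matrix-valued concave function of $N$ weights, and shows that a small risk would force this function to be nearly affine.

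## 5 Rates and Selection for the Derivative Penalty

Theorem 1 applies to (1), with any kernel, at size $(d+1,1)$. The next result shows that (1) attains the resulting bound.

**Theorem 4.** *Let $p\ge2$, and let $g$ be a polynomial of degree at most $p$ that depends on each of its arguments. Let $\hat f$ minimize (1) for the kernel $(1+x\cdot x')^p$. There are constants $C_1,C_2,c$ with the following property. Suppose that $n\ge3$ and*

$$n\ge C_1d^{p-1}\log n,\qquad \tau=C_2\sqrt{(d^{p-1}+\log n)/n},\qquad 0<\nu\le c\,d^{-p}.$$

*Then, with probability at least $1-n^{-2}$, the function $\hat f$ depends only on the variables in $I$, and*

$$\{a:\|\partial_a\hat f\|_n>0\}=\{I_1,\dots,I_s\},\qquad \|\hat f-f_I\|^2\le C\tau^2.$$

*Moreover, $\mathbb E\|\hat f-f_I\|_n^2\le C\tau^2$.*

The derivative penalty thus saves a factor $d$ over kernel ridge regression. For this penalty, the dimension argument of [7, 9] shows that no kernel can do better out of sample either.

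**Proposition 1.** *Let $g$ be as in Theorem 1 and let $d\ge n_0$. For any $C^2$ kernel and any $\tau,\nu>0$, the minimizer of (1) satisfies*

$$\operatorname{avg}_I\mathbb E\|\hat f-f_I\|^2\ge c\,(1-Cn/d^{k-1}).$$

## 6 Discussion

For convex regularization, the difficulty of a sparse target is set by its interaction order $k$. A penalty with $N$ norms divides the sample complexity $d^k$ of kernel methods by $N$, and by no more, up to logarithms. Kernel ridge regression, DENOVAS and the lasso on all interactions correspond to $N=1$, $d$ and $d^k$.

The following points are not settled here.

- Theorems 1 and 3 concern the fitted values of one convex program. They do not cover selection followed by refitting, or the test error of estimators that interpolate the noise.
- Size measures the description of a penalty. An active set method may solve a large program quickly on favorable data.
- Theorem 1 does not exclude convergence at a logarithmic rate when $nN\ll d^k$. It also weakens for large matrix blocks when $n\ll d^k$.
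- We do not know whether Theorem 3 holds for all $n$ when $d^{s/2}<N<d^s$.

## Appendix A. Probabilistic Tools

A *bounded orthonormal system* is an orthonormal family of functions bounded by a constant $K$. The constants below may depend on $K$. We use three groups of standard results.

**(T1) Restricted isometry** [20, Theorem 12.31]. Let $\psi_1,\dots,\psi_M$ be a bounded orthonormal system, and let $v_m=(\psi_m(x_i))_{i\le n}$. If $n\ge Cq\log^4M$, then with probability at least $1-M^{-\log^3M}$, every $q$-sparse $\beta$ satisfies
$$\tfrac n2|\beta|^2\le\Big|\sum_m\beta_mv_m\Big|^2\le\tfrac{3n}2|\beta|^2.$$

**(T2) Gaussian concentration** [21, 22]. A $1$-Lipschitz function of $\xi$ has variance at most $1$. It deviates from its mean by $\sqrt{2t}$ in a given direction with probability at most $e^{-t}$. For a symmetric matrix $D$,
$$\mathbb P\big(\xi^TD\xi<\operatorname{Tr}D-2\|D\|_F\sqrt t-2\|D\|_{op}t\big)\le e^{-t}.$$
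For symmetric $Y_i$ of order $r$ with $\|\sum Y_i^2\|_{op}\le v$,
$$\mathbb P\Big(\Big\|\sum\xi_iY_i\Big\|_{op}\ge\lambda\Big)\le2r\,e^{-\lambda^2/(4v)}.$$
The last bound also holds, with $r=1$, for Hilbert space vectors with $\sum\|Y_i\|^2\le v$. Indeed, Jensen's inequality gives $\mathbb E\exp(\|\sum\xi_iY_i\|^2/4v)\le\sqrt2$.

**(T3) Matrix Chernoff bounds** [22, Theorem 5.1.1]. For independent positive semidefinite $X_i$ of order $M$ and norm at most $b$,
$$\mathbb E\Big\|\sum X_i\Big\|_{op}\le2\Big\|\sum\mathbb EX_i\Big\|_{op}+b\log M.$$
For $\delta\le1$, the empirical Gram matrix of a bounded orthonormal system of $q$ functions is within $\delta$ of the identity in operator norm, except with probability $2q\exp(-\delta^2n/(3K^2q))$.

**Lemma 1.** *In the setting of (T1), with $M\ge4$ and any $n$, the following hold together with probability at least $3/4$.*

*(a) For all $\beta\in\mathbb R^M$, $\ |\sum\beta_mv_m|\le C(\sqrt n\,|\beta|+\log^2M\,|\beta|_1)$.*

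*(b) If $n\ge C\log^4M$, then $n/2\le|v_m|^2\le3n/2$ for all $m$, and the matrix*
$$\Gamma_{mm'}=n^{-2}\sum_{i\ne i'}v_{mi}v_{mi'}v_{m'i}v_{m'i'}$$
*satisfies $\|\Gamma\|_{op}\le C(1+M\log^2M/n^2)$.*

*Proof.* Let $q\le M$ be the largest integer allowed in (T1). If $q=0$, then $|v_m|\le K\sqrt n\le C\log^2M$, and (a) is the triangle inequality. Otherwise split $\beta$ into blocks of $q$ entries, in order of decreasing modulus. The Euclidean norms of the blocks sum to at most $|\beta|+|\beta|_1/\sqrt q$, and the second term is absent if $q=M$. Applying (T1) to each block proves (a). The first part of (b) is contained in (T1).

Let $\Psi_i=(\psi_m(x_i))_m$ and $D_i=\operatorname{diag}\Psi_i$. For a uniformly random subset $B$ of $\{1,\dots,n\}$,
$$n^2\Gamma=4\,\mathbb E_B\sum_{i\in B}D_i\Sigma_BD_i,\qquad\Sigma_B=\sum_{i'\notin B}\Psi_{i'}\Psi_{i'}^T.$$
Condition on $B$ and on the inputs outside $B$. The summands are then independent, with norm at most $K^2\|\Sigma_B\|_{op}$ and mean $\operatorname{diag}\Sigma_B\preceq K^2n\,\mathrm{Id}$. Two applications of (T3) give
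$$n^2\,\mathbb E\|\Gamma\|_{op}\le8K^2n^2+4K^2\log M\,(2n+K^2M\log M).$$
Markov's inequality completes the proof. ∎

Part (a) has a vector form. If $U\subseteq\{1,\dots,M\}$, $|U|\ge M/10$, and the $h_m$ lie in a Hilbert space, then

$$\sum_{i=1}^n\big\|\operatorname{avg}_U v_{mi}h_m\big\|^2\le C\Big(\frac nM\operatorname{avg}_U\|h_m\|^2+\log^4M\,\big(\operatorname{avg}_U\|h_m\|\big)^2\Big).\tag{2}$$

To see this, apply (a) to $\beta_m=\langle h_m,G\rangle/|U|$, $m\in U$, where $G$ is standard Gaussian on the span of the $h_m$. Then take $L^2$ norms in $G$ and use Minkowski's inequality.

## Appendix B. Proofs of Section 4

### Proof of the bound for every target

Put $L^2=\log(2N)\,(nN/M+r\log^4M)$.

**Lemma 2.** *Fix inputs satisfying Lemma 1(a). Let $\mathcal C\subseteq\mathbb R^n$ have size $(N,r)$, let $|U|\ge M/10$, and let $u_m\in\mathcal C$, $m\in U$, have average $\bar u$. There is $W\subseteq U$ with $|W|\ge0.95|U|$ such that, for $\theta=c/L$ and*
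$$B\xi=\operatorname{avg}_U\mathbf 1_W(m)\,(\xi\cdot v_m)(u_m-\bar u),$$
*both points $\bar u\pm\theta B\xi$ lie in $\mathcal C$ with probability at least $0.95$.*

*Proof.* Choose feasible preimages $z_m$ of the $u_m$, with average $\bar z$, and restrict the constraints to their affine hull. We first normalize each constraint, without changing the feasible set in this hull.

- If $b_j(\bar z)=0$, then all $b_j(z_m)$ vanish and we drop the constraint.
- For a matrix cone, every $b_j(z_m)$ has range inside that of $b_j(\bar z)$. We restrict to this range and apply a congruence to get $b_j(\bar z)=\mathrm{Id}$.
- For a norm cone with $b_j(\bar z)$ in its interior, a Lorentz transformation and a dilation give $b_j(\bar z)=(1,0)$.
- A nonzero boundary point of a norm cone spans an extreme ray, so in the remaining case all $b_j(z_m)$ lie on that ray. The constraint becomes a scalar inequality $\beta_j(z)\ge0$ with $\beta_j(\bar z)=1$, which is a norm cone over $\{0\}$.

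Let $w_j(m)\ge0$ be the first coordinate of $b_j(z_m)$ for a norm cone, and its trace for a matrix cone. Then $\operatorname{avg}_U\sum_jw_j\le N$. By Markov's inequality, $W=\{m:\sum_jw_j(m)\le20N\}$ has the required cardinality.

Define
$$h_{jm}=b_j(z_m)-b_j(\bar z),\qquad Y_{ji}=\operatorname{avg}_U\mathbf 1_Wv_{mi}h_{jm},\qquad Y_j=\sum_i\xi_iY_{ji}.$$
The points $\bar z\pm\theta\operatorname{avg}_U\mathbf 1_W(\xi\cdot v_m)(z_m-\bar z)$ lie in the affine hull and map to $\bar u\pm\theta B\xi$. Their constraint values are $b_j(\bar z)\pm\theta Y_j$. They are therefore feasible if $\theta\|Y_j\|\le1/2$ for all $j$, with the operator norm for matrix cones.

Let $v=C(nN/M+r\log^4M)$. For a norm cone, $\|h_{jm}\|\le1+2w_j(m)$. Hence $\operatorname{avg}_U\|h_{jm}\|\le3$ and $\operatorname{avg}_U\mathbf 1_W\|h_{jm}\|^2\le123N$. By (2), $\sum_i\|Y_{ji}\|^2\le v$.

For a matrix cone and a unit vector $e$,
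$$|h_{jm}e|\le1+\big(w_j(m)\,e^Tb_j(z_m)e\big)^{1/2}.$$
The average of $e^Tb_j(z_m)e$ is $1$. Hence $\operatorname{avg}_U|h_{jm}e|\le1+\sqrt r$ and $\operatorname{avg}_U\mathbf 1_W|h_{jm}e|^2\le2+40N$. By (2), $\sum_i|Y_{ji}e|^2\le v$, so $\|\sum_iY_{ji}^2\|_{op}\le v$.

By (T2), the probability that $\theta\|Y_j\|>1/2$ for some $j$ is at most $2N\exp(-1/(16\theta^2v))$. This is below $0.05$ when $c$ is small. ∎

We prove Theorem 1 in a form that holds for any input distribution.

**Theorem 1 (extended).** *Let $\psi_1,\dots,\psi_M$ be a bounded orthonormal system. Let $f_1,\dots,f_M$ be regression functions bounded by $R$, with $\langle f_m,\psi_m\rangle=\gamma>0$. If $n,M\ge n_0$, every regularized estimator with a penalty of size $(N,r)$ has*
$$\operatorname{avg}_m\mathbb E\|\hat f-f_m\|_n^2\ge c/L^2.$$
*The constants depend only on $K,R,\gamma,\sigma$.*

*Proof.* Let $\zeta>0$ be a small constant. The quantities
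$$\operatorname{avg}_m|\langle v_m,f_m\rangle_n-\gamma|\qquad\text{and}\qquad\operatorname{avg}_{m,m'}|\langle v_m,v_{m'}\rangle_n|$$
have expectations at most $R/\sqrt n$ and $1/M+K/\sqrt n$. For $n_0$ large, with probability at least $1/2$ both are at most $\zeta$ and Lemma 1(a) holds.

Fix such inputs, and let $\varepsilon^2$ be ten times the conditional average risk. It suffices to show $\varepsilon\ge c/L$. Since $L$ is bounded below, we may assume that $\varepsilon$ is less than a small constant.

*Step 1: one sublevel set.* Draw $m$ uniformly. The event $\mathcal A=\{\|\hat f-f_m\|_n\le\varepsilon\}$ has probability at least $0.9$ over $(m,\xi)$. Let
$$t=\inf\{t':\mathbb P(\mathcal A,\ T\le t')\ge0.1\}.$$
Then $\mathbb P(\mathcal A,T\le t)\ge0.1$ and $\mathbb P(\mathcal A,T\ge t)\ge0.8$. The set $\mathcal C=\{(f(x_i))_i:\Omega(f)\le t\}$ has size $(N,r)$.

The first probability bound gives a set $U$ with $|U|\ge M/10$, and points $u_m\in\mathcal C$ with $\|u_m-f_m\|_n\le\varepsilon$ for $m\in U$.

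The second gives an index $m_0$ for which $\mathcal A$ and $T\ge t$ both hold with probability at least $0.8$ over $\xi$. On that event, the fitted vector is the projection of $y$ onto a convex set containing $\mathcal C$. Thus $\langle y-\hat f,u-\hat f\rangle_n\le0$ for all $u\in\mathcal C$. Substituting $y=f_{m_0}+\sigma\xi$ and using Cauchy–Schwarz gives

$$\sigma\langle\xi,u-f_{m_0}\rangle_n\le\varepsilon\big(\sigma\|\xi\|_n+\|u-f_{m_0}\|_n\big)\qquad\text{for all }u\in\mathcal C.\tag{3}$$

*Step 2: a point of $\mathcal C$ that fits the noise.* Apply Lemma 2 to the $u_m$. We have $\|\operatorname{avg}_U\mathbf 1_Wv_m\|_n^2\le100\zeta$ and $\|u_m\|_n\le R+1$. Hence, for $\zeta$ and $\varepsilon$ small,
$$\begin{aligned}\mathbb E\langle\xi,B\xi\rangle_n&=\operatorname{avg}_U\mathbf 1_W\langle v_m,u_m-\bar u\rangle_n\\&\ge0.95\gamma-10\zeta-K\varepsilon-10(R+1)\sqrt\zeta\ \ge\ \gamma/2.\end{aligned}$$
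The variance of $\langle\xi,B\xi\rangle_n$ is at most
$$\frac{2\|B\|_F^2}{n^2}\le8(R+1)^2\operatorname{avg}_{m,m'\in U}|\langle v_m,v_{m'}\rangle_n|\le C\zeta.$$
Also $\mathbb E\|B\xi\|_n^2\le CL^2$, by (2). So each of the four events
$$\bar u\pm\theta B\xi\in\mathcal C,\qquad\langle\xi,B\xi\rangle_n\ge\gamma/4,\qquad\theta\|B\xi\|_n\le C,\qquad\|\xi\|_n\le5$$
has probability at least $0.95$.

These events are invariant under $\xi\mapsto-\xi$. Therefore, with probability at least $0.4$, they all hold and also $\langle\xi,\bar u-f_{m_0}\rangle_n\ge0$. Since $0.4+0.8>1$, some $\xi$ satisfies these five conditions and (3). Taking $u=\bar u+\theta B\xi$ in (3) gives
$$\sigma\theta\gamma/4\le\varepsilon(5\sigma+C).$$
Hence $\varepsilon\ge c/L$. ∎

*Proof of Theorem 1.* After reordering its arguments, $g$ has a nonzero coefficient on a product $\prod_{l\le k}\mathrm L_{\omega_l}(t_l)$ of normalized Legendre polynomials with all $\omega_l\ge1$. Let $\gamma$ be the absolute value of this coefficient.

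Fix $I_{k+1},\dots,I_s$, and choose $k$ disjoint blocks of $\lfloor(d-s)/k\rfloor$ other variables. Let $I_l$ range over the $l$-th block. This gives $M\asymp d^k$ targets. The functions $\psi_I=\pm\prod_{l\le k}\mathrm L_{\omega_l}(x^{I_l})$ form a bounded orthonormal system, and $\langle f_I,\psi_I\rangle=\gamma$ for the right choice of sign.

Apply the extended theorem to this family. Averaging over all relabelings of the $d$ variables gives the average over all $I$. ∎

### Proof of the upper bounds

The next lemma is a standard group lasso bound; compare [23].

**Lemma 3.** *Split a bounded orthonormal system of $D$ functions into nonempty groups of at most $q$ elements. Let $\Omega$ be the sum of the $L^2$ norms of the group components. Suppose that $f^\circ$ lies in the span of $J$ groups, and that $f^\circ$ and the regression function $f$ have $L^2$ norm at most $R$. For $\tau=C\sqrt{q\log(2nD)/n}$, any minimizer $\hat f$ of $\|y-h\|_n^2+2\tau\Omega(h)$ satisfies*
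$$\mathbb E\|\hat f-f\|_n^2\le C_{J,R}\min\{1,\ \tau^2+\|f-f^\circ\|^2\}.$$

*Proof.* Comparison with $h=0$ gives $\|y-\hat f\|_n\le\|y\|_n$, so the risk is bounded. We may thus assume $n\ge C_Jq\log(2nD)$. The fitted vector is a proximal map of $y$, so it is $1$-Lipschitz in $y$. Replacing $f$ by $f^\circ$ therefore changes the error by at most $2\|f-f^\circ\|_n$, and we may assume $f=f^\circ$.

By (T2) and (T3), the following hold with probability at least $1-n^{-2}$:

- the Gram matrix of any one or two groups is within $1/(32J)$ of the identity;
- $\sigma|\langle\xi,h\rangle_n|\le\tau\|h\|/2$ for every $h$ in the span of one group.

Let $\Delta=\hat f-f$, and let $\mathcal J$ be the set of the $J$ groups. Comparing the objective at $\hat f$ and at $f$ gives
$$\|\Delta\|_n^2\le3\tau\sum_{j\in\mathcal J}\|\Delta_j\|-\tau\sum_{j\notin\mathcal J}\|\Delta_j\|.$$
Thus $\Omega(\Delta)\le4\sqrt J\|\Delta\|$, and
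$$\|\Delta\|_n^2\ge\|\Delta\|^2-\Omega(\Delta)^2/(32J)\ge\|\Delta\|^2/2.$$
It follows that $\|\Delta\|_n^2\le18J\tau^2$.

Off this event, the same comparison gives $\|\Delta\|_n\le2\sigma\|\xi\|_n+(2\tau\sqrt JR)^{1/2}$. By Cauchy–Schwarz, this contributes at most $C/n$ to the risk. ∎

*Proof of Theorem 2.* Take the Legendre products that involve at most $k$ variables, with degree at most $\deg g$ in each. Distribute the sets of at most $k$ variables evenly among $N$ groups, discarding empty groups. Put each product in the group of its set of variables. Lemma 3 applies with $q\le Cd^k/N$, $J\le2^s$ and $f^\circ=f_I$. ∎

*Proof of the upper bound in Theorem 3.* Set
$$w=\big\lceil(nN/d^s)^{1/(2\alpha+s)}\big\rceil,\qquad\text{so that}\qquad w^{-2\alpha}\le\varrho\le4^\alpha w^{-2\alpha}.\tag{4}$$
Group in the same way the cosine products that involve at most $s$ variables and have frequencies at most $w$. Then $q\le Cd^sw^s/N$ and $J\le2^s$. Truncating $g$ gives $\|f-f^\circ\|^2\le w^{-2\alpha}$. Lemma 3 bounds the risk by $C\varrho\log(nd)$. ∎

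### Proof of the nonparametric lower bound

**Proposition 2.** *Let $\psi_1,\dots,\psi_M$ be a bounded orthonormal system, with $M\ge4$, and let $n\ge2$. Let $A>0$ and $\mu=A\sqrt n/\sigma$. Suppose that*

$$CN\log n\ \le\ \mu^2\ \le\ c\min\Big\{\frac M{N\log n},\ \frac n{\log^4M}\Big\}.\tag{5}$$

*Then the Tikhonov estimator of every $N$-norm penalty has average risk at least $10^{-4}A^2$ over the targets $A\psi_m$.*

*Proof.* Suppose not. Fix inputs satisfying Lemma 1 for which the conditional average risk is at most $2\cdot10^{-4}A^2$. By (5), part (b) of that lemma applies, and $N\le\mu^2\le n$.

Divide the outputs by $\sigma$ and put $a_m=v_m/\sqrt n$. Then $y=\mu a_m+\xi$, with $1/2\le|a_m|^2\le3/2$. There is a set $U$ of at least $M/2$ indices for which the fitted vector $\hat u$ satisfies
$$\mathbb E|\hat u-\mu a_m|^2\le4\cdot10^{-4}\mu^2.$$
Compose $\pi$ with evaluation at the inputs, and rescale the maps. Then $\hat u=\pi\hat z$, where $\hat z$ minimizes
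$$|y-\pi z|^2+\|V_0z\|^2+2\sum_{j=1}^N\|V_jz\|.$$
Call the minimum $\Phi^*(y)$, and note that $\Phi^*(y)\le|y|^2$.

*Step 1: linear smoothers.* We use the variational form of a norm, familiar from multiple kernel learning [4]. For $\eta\in(0,\infty)^N$, let
$$\Phi(\eta,y)=\inf_z\Big\{|y-\pi z|^2+\|V_0z\|^2+\sum_j\Big(\frac{\|V_jz\|^2}{\eta_j}+\eta_j\Big)\Big\}\ \ge\ \Phi^*(y).$$
The quadratic forms $|\pi z|^2+\|V_0z\|^2+\sum_j\|V_jz\|^2/\eta_j$ are all equivalent. After taking a quotient and a completion, they are given by invertible operators $P(\eta)$ on one Hilbert space. With $H(\eta)=\pi P(\eta)^{-1}\pi^*$,
$$\Phi(\eta,y)=|y|^2-y^TH(\eta)y+|\eta|_1,$$
and the minimizing fitted vector is $H(\eta)y$.

The $n\times n$ matrix $H(\eta)$ is smooth and nondecreasing in $\eta$, with $0\preceq H(\eta)\preceq\mathrm{Id}$. It is concave in the semidefinite order, because $\|V_jz\|^2/\eta_j$ is jointly convex in $(z,\eta_j)$.

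Let $\hat\eta_j$ be the smallest multiple of $1/N$ strictly larger than $\|V_j\hat z\|$. At $(\hat\eta,\hat z)$, the expression in braces is at most $\Phi^*(y)+1$. Its excess over $\Phi(\hat\eta,y)$ is at least $|\hat u-H(\hat\eta)y|^2$. Therefore

$$|\hat u-H(\hat\eta)y|\le1,\qquad\Phi(\hat\eta,y)\le\Phi(\eta,y)+1\quad\text{for all }\eta.\tag{6}$$

*Step 2: deterministic weights.* Fix $m\in U$. With probability at least $1/2$, we have $|\hat u-\mu a_m|\le\mu/10$ and $|y|^2\le Cn$. In that case $1/N\le\hat\eta_j\le Cn$, so $\hat\eta$ takes at most $(CnN)^N$ values.

Hence there are a vector $\eta_m$ and an event $\mathcal E_m$ on which these bounds hold and $\hat\eta=\eta_m$, with
$$\mathbb P(\mathcal E_m)\ge e^{-\Lambda},\qquad\Lambda=C_0N\log n.$$
Here $C_0$ is absolute. By (5), we may assume $2+\sqrt{2\Lambda}\le\mu/10$.

Write $H_m=H(\eta_m)$. The function $\xi\mapsto|H_m\xi-\mu(\mathrm{Id}-H_m)a_m|$ is $1$-Lipschitz, and by (6) it is at most $\mu/10+1$ on $\mathcal E_m$. By (T2), its $L^2$ norm is at most $\mu/10+2+\sqrt{2\Lambda}\le\mu/4$. The square of this norm equals $\|H_m\|_F^2+\mu^2|(\mathrm{Id}-H_m)a_m|^2$. Hence

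$$\|H_m\|_F\le\mu/4,\qquad a_m^TH_ma_m\ge|a_m|^2-|a_m|/4\ge1/4.\tag{7}$$

*Step 3: the concavity gap is small.* Let
$$\bar\eta=\operatorname{avg}_U\eta_m,\qquad\bar H=H(\bar\eta),\qquad t=\operatorname{Tr}\big(\bar H-\operatorname{avg}_UH_m\big).$$
The matrix inside the trace lies between $0$ and $\mathrm{Id}$, so its Frobenius norm is at most $\sqrt t$. Thus $D_m=\bar H-H_m$ satisfies $\|D_m\|_{op}\le1$ and $\|D_m\|_F\le\sqrt t+\mu/2$.

Apply (T2) to the quadratic and linear terms in $\xi$ of $y^TD_my$. Outside an event of probability $2e^{-\Lambda-1}<\mathbb P(\mathcal E_m)$,
$$y^TD_my\ge\operatorname{Tr}D_m-C(\mu\sqrt t+\mu^2).$$
On $\mathcal E_m$, inequality (6) with $\eta=\bar\eta$ gives
$$y^TD_my\le|\bar\eta|_1-|\eta_m|_1+1.$$
Some $\xi$ satisfies both bounds. Combine them and average over $m\in U$. The $\ell^1$ terms cancel, which leaves $t\le1+C(\mu\sqrt t+\mu^2)$. Together with (7), this gives

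$$t\le C\mu^2,\qquad\operatorname{Tr}\bar H\le C\mu^2+\mu\sqrt n.\tag{8}$$

*Step 4: linearization.* Let $G_j=\partial_jH(\bar\eta)\succeq0$ and $G_0=\bar H-\sum_{j\ge1}\bar\eta_jG_j$. Concavity gives $H(\eta)\preceq G_0+\sum_{j\ge1}\eta_jG_j$. Letting $\eta\to0$ shows that $G_0\succeq0$. With $\eta_{m0}=1$, put $F_m=\sum_{j\ge0}\eta_{mj}G_j$. Then
$$F_m\succeq H_m,\qquad\operatorname{avg}_UF_m=\bar H,\qquad\operatorname{avg}_U\operatorname{Tr}(F_m-H_m)=t.$$

For each pair $\kappa=(j,l)$ with $0\le j\le N$ and $l\in\mathbb Z$, define
$$U_\kappa=\{m\in U:2^l\le\eta_{mj}<2^{l+1}\},\qquad Q_\kappa=2^lG_j,\qquad p_\kappa=|U_\kappa|/|U|.$$
At most $N'=CN\log n$ of these classes are nonempty. Discard those with $p_\kappa<1/(2N')$. All sums below run over the remaining classes.

For every $m\in U$ we have $\sum_{\kappa:\,m\in U_\kappa}Q_\kappa\preceq F_m$. At least half of the indices belong to no discarded class, and for these the sum dominates $F_m/2$. Let $S_\kappa=\operatorname{avg}_{U_\kappa}a_ma_m^T$. By (7),

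$$\sum_\kappa p_\kappa\operatorname{Tr}(Q_\kappa S_\kappa)\ge\frac1{16},\qquad\text{while}\qquad\sum_\kappa p_\kappa\operatorname{Tr}Q_\kappa\le\operatorname{Tr}\bar H.\tag{9}$$

Let $\varphi(x)=x^2$ on $[0,1]$ and $\varphi(x)=2x-1$ for $x>1$. This function is convex, increasing and $2$-Lipschitz, with $\varphi(0)=0$. For positive semidefinite $X$ and $Y$, Rotfel'd's inequality gives
$$\operatorname{Tr}\varphi(X)+\operatorname{Tr}\varphi(Y)\le\operatorname{Tr}\varphi(X+Y).$$
Indeed, the Gram matrix of the columns of $(X^{1/2}\ Y^{1/2})$ has diagonal blocks $X,Y$ and the same nonzero eigenvalues as $X+Y$. Deleting its off-diagonal blocks cannot increase the trace of a convex function.

Monotonicity of eigenvalues also gives $\operatorname{Tr}\varphi(F_m)\le\|H_m\|_F^2+2\operatorname{Tr}(F_m-H_m)$. By (7) and (8),

$$\sum_\kappa p_\kappa\operatorname{Tr}\varphi(Q_\kappa)\le\operatorname{avg}_U\operatorname{Tr}\varphi(F_m)\le C\mu^2.\tag{10}$$

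*Step 5: contradiction.* Split $Q_\kappa=Q_\kappa^>+Q_\kappa^\le$ into its spectral parts with eigenvalues above $1$ and at most $1$. Both $\operatorname{Tr}Q_\kappa^>$ and $\|Q_\kappa^\le\|_F^2$ are at most $\operatorname{Tr}\varphi(Q_\kappa)$. Put
$$\chi=\mu^2\Big(\frac{N\log n}M+\frac{\log^4M}n\Big).$$
We bound the first sum in (9) in three pieces.

*Large eigenvalues.* Lemma 1(a), applied to vectors supported on $U_\kappa$, gives
$$\|S_\kappa\|_{op}\le C\Big(\frac1{|U_\kappa|}+\frac{\log^4M}n\Big).$$
Since $|U_\kappa|\ge M/(4N')$, (10) shows that the matrices $Q_\kappa^>$ contribute at most $C\chi$.

*Small eigenvalues, diagonal of $S_\kappa$.* The diagonal entries of $S_\kappa$ are at most $K^2/n$. By (8) and (9), this piece contributes at most $K^2\operatorname{Tr}\bar H/n\le C(\chi+\sqrt\chi)$.

*Small eigenvalues, off-diagonal part $S_\kappa^\circ$.* By the definition of $\Gamma$,
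$$\|S_\kappa^\circ\|_F^2=|U_\kappa|^{-2}\sum_{m,m'\in U_\kappa}\Gamma_{mm'}\le\|\Gamma\|_{op}/|U_\kappa|.$$
Hence $\sum_\kappa p_\kappa\|S_\kappa^\circ\|_F^2\le2N'\|\Gamma\|_{op}/M$. By Cauchy–Schwarz, (10) and Lemma 1(b), this piece contributes at most
$$C\mu\Big(\frac{N'}M+\frac{N'\log^2M}{n^2}\Big)^{1/2}\le C\sqrt\chi,$$
where we used $N'\le Cn$, a consequence of (5).

Altogether $1/16\le C(\chi+\sqrt\chi)$. This contradicts (5) when the constant $c$ there is small enough. ∎

*Proof of the lower bound in Theorem 3.* Let $\ell=\log(nd)$, and take $w$ from (4). Consider the cosine products that involve exactly $s$ variables, with all frequencies in $\{1,\dots,w\}$. They form a bounded orthonormal system with $M=\binom dsw^s$ and $\log M\le C\ell$.

Put $A^2=c_1w^{-2\alpha}/\ell^4$, with $c_1$ small. Every $A\psi_m$ is then of the form $f_I$ with $g\in\mathcal S^\alpha$. Since $nw^{-2\alpha}\le\min\{n,d^sw^s/N\}$, the upper condition in (5) holds.

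If $n\varrho\ge CN\ell^5$, the lower condition in (5) holds too. Proposition 2 then gives $\mathcal R\ge c\varrho/\ell^4$.

Otherwise, using $N^2\le d^s$, we have $\varrho\le C\ell^5N/n\le C\ell^5d^s/(nN)$. Apply Theorem 1 to $g=2^{-\alpha}e_{(1,\dots,1)}\in\mathcal S^\alpha$, which has interaction order $s$. This gives
$$\mathcal R\ge c\,\ell^{-5}\min\{1,d^s/(nN)\}\ge c\varrho/\ell^{10}.\qquad∎$$

## Appendix C. Proofs of Section 5

*Proof of Theorem 4.* We use the primal-dual witness method [24]. Consider three kinds of subspaces of $\mathcal H$:

- $\mathcal P_I$, the polynomials of degree at most $p$ in the variables $I$;
- $\mathcal P_b$ for $b\notin I$, the span of the Legendre products of degree at most $p$ that involve $x^b$;
- $\mathcal P'$, all polynomials of degree at most $p-1$.

Each has dimension at most $Cd^{p-1}$ and a bounded orthonormal basis. The space $\mathcal P_b$ is orthogonal to $\mathcal P_I$ in $L^2$. Also $\|\partial_ah\|\le C\|h\|$ on $\mathcal H$, because $\partial_a$ acts on one tensor factor of bounded degree. The monomials are orthogonal in $\mathcal H$, with norms that do not depend on $d$.

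Let $\delta\le1/2$ be a constant. By (T2) and (T3), with probability at least $1-n^{-2}$, on each of the spaces $\mathcal P_I$, $\mathcal P_I\oplus\mathcal P_b$ and $\mathcal P'$ we have

$$|\langle h,h'\rangle_n-\langle h,h'\rangle|\le\delta\|h\|\|h'\|,\qquad\sigma|\langle\xi,h\rangle_n|\le\tau\|h\|/8.\tag{11}$$

Here $C_2$ is chosen first, independently of $\delta$. We choose $\delta$ and $c$ below, and $C_1$ last. Increasing $C_1$ also makes $\tau$ as small as we wish. We work on the event (11).

Let $\tilde f$ minimize (1) over $\mathcal P_I$, and put $\Delta=\tilde f-f_I$. Comparison with $f_I$ gives
$$\|\Delta\|_n^2\le2\sigma\langle\xi,\Delta\rangle_n+2\tau\sum_{a\in I}\|\partial_a\Delta\|_n+2\tau\nu\|f_I\|_{\mathcal H}\|\Delta\|_{\mathcal H}\le C\tau\|\Delta\|.$$
Hence $\|\Delta\|\le C\tau$, with $C$ independent of $\delta$. Since $\|\partial_af_I\|>0$ for $a\in I$ and $\tau$ is small, $\|\partial_a\tilde f\|_n>0$ for these $a$. Put $w_a=\partial_a\tilde f/\|\partial_a\tilde f\|_n$. Then $w_a\in\mathcal P_I$ and $\|w_a\|\le2$.

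The functional (1) without its terms $b\notin I$ is convex and differentiable at $\tilde f$. Its derivative is $2\lambda$, where
$$\lambda(h)=\langle\Delta-\sigma\xi,h\rangle_n+\tau\sum_{a\in I}\langle w_a,\partial_ah\rangle_n+\tau\nu\langle\tilde f,h\rangle_{\mathcal H}.$$
By optimality, $\lambda$ vanishes on $\mathcal P_I$.

Now let $h\in\mathcal P_b$. For $a\in I$, the derivative $\partial_ah$ also lies in $\mathcal P_b$, so it is orthogonal to $w_a$ in $L^2$. The product $\langle\tilde f,h\rangle_{\mathcal H}$ is unchanged if we set the variables outside $I$ to zero in $h$. Its modulus is therefore at most $C\sup|h|\le Cd^{(p-1)/2}\|h\|$. By (11), for $\delta$ and $c$ small,
$$|\lambda(h)|\le\tau\big(1/8+C\delta+C\nu d^{(p-1)/2}\big)\|h\|\le\tau\|h\|/4.$$

For general $h\in\mathcal H$, assign each Legendre product outside $\mathcal P_I$ to its first variable outside $I$. This gives $h=h_I+\sum_{b\notin I}h_b$, with $h_I\in\mathcal P_I$ and $h_b\in\mathcal P_b$. Let $E_b$ denote averaging over $x^b$. The Poincaré inequality on $[-1,1]$, and (11) on $\mathcal P'$, give
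$$\|h_b\|\le\|h-E_bh\|\le\|\partial_bh\|\le2\|\partial_bh\|_n.$$
By convexity, the value of (1) at $\tilde f+h$ exceeds its value at $\tilde f$ by at least
$$2\lambda(h)+2\tau\sum_{b\notin I}\|\partial_bh\|_n\ge\tau\sum_{b\notin I}\|\partial_bh\|_n\ge0.$$
The minimizer of (1) is unique because $\nu>0$, so $\hat f=\tilde f$. This proves the assertions on the event (11).

Off that event, comparison with $0$ gives $\|\hat f\|_n\le2\|y\|_n$. By Cauchy–Schwarz, the contribution to the risk is at most $C/n\le C\tau^2$. ∎

*Proof of Proposition 1.* By the representer theorem of [1], $\hat f$ lies in the span of the kernel and its first partial derivatives centered at the inputs. This space has dimension at most $n(d+1)$ and does not depend on the outputs.

Take the family $(f_I,\psi_I)$ from the proof of Theorem 1, and let $\Pi$ be the $L^2$ projection onto the span of the $\psi_I$. For $I'\ne I$ in this family, $\psi_{I'}$ involves a variable absent from $f_I$. Hence $\Pi f_I=\gamma\psi_I$.

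Given the inputs, $\Pi\hat f$ lies in a fixed space of dimension at most $n(d+1)$. The squared distances of $M$ orthonormal vectors to such a space sum to at least $M-n(d+1)$. So the average of $\mathbb E\|\hat f-f_I\|^2$ over the family is at least $\gamma^2(1-n(d+1)/M)$. Averaging over relabelings of the variables completes the proof. ∎
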